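# The Exact Speed Ratio for Navigation through Arbitrarily Dense Crowds of Translating Convex Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much faster than the obstacles a planar point robot must be to advance in a given direction when nothing is assumed about their spacing. The obstacles are disjoint scaled copies of finitely many smooth convex shapes. They may be infinitely many, have arbitrary sizes below a common bound, and translate unpredictably with bounded speed. The robot is deterministic, has a panoramic view, and may touch the obstacles. A positive mean drift can be guaranteed if and only if the speed ratio exceeds an explicit geometric constant of the shapes. For disks, which may also inflate and deflate, this constant is $\min_{0<\theta\le\pi}\theta/(1-\cos\theta)\approx1.38005$. We also find the best guaranteed drift among disks for every speed ratio above one. It is attained by a reactive law.

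## 1 Introduction

A robot working among moving obstacles has to stay safe and to make progress. Safety essentially requires only that it be faster than the obstacles. Progress is harder to certify, since a dense crowd can carry a safe robot backwards.

Known guarantees typically ask for room between the obstacles. Matveev, Hoy and Savkin [1] prove that their reactive law constantly drifts in the desired direction if a region in front of each obstacle, its *extended hat*, stays free. For disks, their explicit criterion requires gaps of 52% of the radius at speed ratio $2$, and of 124% at ratio $\sqrt2$. They also defeat their law with a crowd of thin segments, and infer that criteria for progress should restrict sizes and spacing. Dense dynamic scenes are addressed in [2, 3], but we know of no exact condition for progress that is independent of spacing.

Two limiting cases have been studied. Against finitely many *point* pursuers, any speed advantage suffices [4, 5]. Among *static* obstacles, the issue is the length of detours. It was examined by Fejes Tóth [6] for known packings of circles, and in [7, 8] for unknown scenes.

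We ask what speed ratio takes a robot through *every* crowd of obstacles of given shapes, with progress measured by the mean drift. For translating smooth convex obstacles and deterministic laws, we show that the critical ratio equals a static detour factor of the shapes. Moreover, obstacles gain nothing by moving independently: the crowds that defeat the robot move as one rigid body.

Several ingredients are borrowed. Alternating straight runs with boundary following goes back to the Bug algorithms [9]. The function $F$ below is an Isaacs Hamiltonian, and its zero set is an Apollonius circle, familiar from pursuit games [10]. Placing unseen obstacles just ahead of a deterministic robot is the method of [7, 8]. We hide them with the dense forests of Solomon and Weiss [11].

Sections 2 and 3 state the problem and the law, and Section 4 treats safety. The main results are in Section 5. Section 6 applies them to disks and cigars. The proofs are in Appendices A–C.

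We write $\langle\cdot;\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, and $\partial K$ and $\operatorname{int}K$ for the boundary and interior of $K$.

## 2 Problem Setup

The speeds of the robot and the obstacles are bounded by $v$ and $v_o$, where $0<v_o<v$. We choose units so that $v=1$, and put $\xi:=v_o/v$. The robot's position $r(t)$ is Lipschitz, with $r(0)=0$ and $|\dot r|\le1$. The desired direction is a unit vector $f$, and $x(t):=\langle r(t);f\rangle$.

We are given $R>0$ and finitely many pairwise non-homothetic *templates*. Each is a compact convex body whose outer unit normal is Lipschitz along the boundary.

**Definition 1.** A *crowd* is a finite or countable family of obstacles
$$O_j(t)=c_j(t)+R_jK_j,\qquad 0<R_j\le R,\quad |\dot c_j|\le\xi,$$
where $K_j$ is a template and $c_j$ is Lipschitz. The obstacles are pairwise disjoint at all times. At $t=0$, none contains the origin, and every bounded set meets only finitely many of them.

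The robot may touch obstacles but must not enter their interiors. A point is *visible* if the segment joining it to the robot meets the interior of no obstacle. The *observation* at time $t$ is the collection of all sets $O_j(t)$ that have a visible point. This includes the panoramic view of [1].

**Definition 2.** A *law* assigns an admissible trajectory to every crowd, subject to causality: if two crowds give the same observations along the trajectory of the first on $[0,s]$, then their trajectories coincide on $[0,s]$. A law *guarantees the drift* $w$ if $\liminf_{t\to\infty}x(t)/t\ge w$ for every crowd.

Thus laws are deterministic, but their memory and computing power are unlimited.

## 3 The navigation algorithm

The law is tuned to a desired drift $w$ such that
$$-\xi<w<1-\xi. \tag{1}$$
Put
$$F(P):=|P+f|-\xi|P|,\qquad \Omega_w:=\{P\in\mathbb R^2:F(P)\le w\},\qquad H_w(W):=\max_{P\in\Omega_w}\langle P;W\rangle .$$
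The set $\Omega_w$ is bounded by a Cartesian oval. The *cost* of an oriented Lipschitz path $p(\cdot)$ is $\int H_w(\dot p)\,dt$, which may be negative. It bounds how far the robot can fall behind the schedule $x=wt$ while tracing this path at full speed in the frame of a moving obstacle.

For a boundary point $p$ of a template, let $\phi(p)\in[0,\pi]$ be the angle between the outer normal and $-f$. Let
$$\alpha:=\arcsin\xi+\arcsin w\in(0,\pi/2).$$
The *front half* of the boundary is $\{\phi\le\pi/2\}$ and the *rear half* is $\{\phi\ge\pi/2\}$. The *front cap* is $\{\phi<\alpha\}$ and the *rear cap* is $\{\phi\ge\pi-\alpha\}$.

For each $p$ outside the rear cap, fix a cheapest boundary arc $\Gamma(p)$ from $p$ to the rear cap. For each outer normal $n$ of the rear cap, fix a unit vector $e(n)$ with
$$\langle e(n);f\rangle\ge w,\qquad \langle e(n);n\rangle>\xi. \tag{2}$$
It exists because the angle between $n$ and $f$ is at most $\alpha<\pi-\alpha=\arccos w+\arccos\xi$. These objects are carried from templates to obstacles by homothety.

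The robot repeats three steps.

- *Straight run.* It moves with constant velocity $e$, initially $e=f$, until it touches an obstacle $O_j$ at a point $p$.
- *Bypass.* If $p$ is outside the rear cap, it traces $\Gamma(p)$ at full speed. That is, $\dot r=\dot c_j+\sigma T$, where $T$ is the unit tangent of the arc and $\sigma>0$ is determined by $|\dot r|=1$.
- *Departure.* It sets $e:=e(n)$, where $n$ is the current outer normal.

The law uses only the obstacle being touched and makes no predictions.

## 4 Collision avoidance

**Lemma 4.1.** *Under (1), these rules define a law. In particular, the robot never enters an obstacle. It makes finitely many switches in any bounded time interval.*

**Remark 1.** Contact can be avoided if a positive lower bound on the gaps and on the robot's initial clearance is known, however small it is. Normalize the templates to contain the unit disk about the origin. Let $\tilde c_j(t)$ be the mean of $c_j$ over $[t-h,t]$, with $c_j$ constant for $t\le0$. For small $h$, the sets $\tilde c_j(t)+(R_j+h)K_j$ form a crowd with size bound $R+h$, and they contain the true obstacles in their interiors. Applied to this crowd, the law retains its drift and touches no true obstacle. It also replaces the velocity $\dot c_j$ by a difference quotient of observed positions.

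## 5 Achieving the control objective

### 5.1 Counterexample

Without spacing, no speed ratio ensures the constant drift considered in [1], even among three disks. Let $f=(1,0)$, $\Lambda=1/\xi$ and $b=\sqrt{\Lambda^2+2\Lambda}$. Take disks of radius $1-\varepsilon$ centered at $(0,\pm1)$ and a disk of radius $\Lambda-\varepsilon$ centered at $(b,0)$. Let all three move with velocity $-\xi f$.

If $\dot x\ge0$ always, the robot's path relative to the disks is the graph of a $\Lambda$-Lipschitz function on $[0,\infty)$. Suppose such paths exist for arbitrarily small $\varepsilon$. Then a limit graph avoids the interiors of three mutually tangent disks. It leaves the triangle of centers through a tangency point on the large disk, where its slope must be $\pm b$. This is impossible, since $b>\Lambda$.

Thus temporary retreats must be allowed, as they are in Definition 2.

### 5.2 Main Results

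For $p,q\in\partial K$, let $\ell_w(p,q)$ be the lesser cost of the two boundary arcs from $p$ to $q$, with $\ell_w(p,p)=0$. Let $s(p,q)$ be the lesser of their lengths. Define
$$\mu_K(w):=\max_{p}\min_{q}\ell_w(p,q),\qquad 
D(K):=\sup_{p}\ \inf_{q:\,\langle q-p;f\rangle>0}\frac{s(p,q)}{\langle q-p;f\rangle},$$
where $p$ ranges over the front half and $q$ over the rear half. We call $D(K)$ the *detour factor*. It does not involve the speeds.

**Theorem 5.1.** *Let $w$ satisfy (1).*

*(i) If $\mu_K(w)\le0$ for every template, then in every crowd the law of Section 3 ensures*
$$x(t)\ge wt-CR\qquad\forall t\ge0,$$
*where $C$ depends only on $\xi$, $w$ and the templates.*

*(ii) If $\mu_K(w)>0$ for some template $K$, there is $w'<w$ such that every law has $\limsup_{t\to\infty} x(t)/t\le w'$ in some crowd. This crowd can be chosen to consist of copies of $K$ in finitely many sizes, to have gaps bounded away from zero, and to translate smoothly as one rigid body.*

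**Theorem 5.2.** *Let $D$ be the largest detour factor of the templates. Some law guarantees a positive drift if and only if*
$$v/v_o>D.$$
*If $1<v/v_o<D$, then for every law some crowd carries the robot backwards at a positive mean speed.*

**Remark 2.** The crowd in (ii) is infinite, but on any bounded time interval a finite part of it produces the same trajectory. So in case (ii), no law ensures $x(t)\ge wt-\mathrm{const}$ with one constant for all finite crowds.

## 6 Illustrations for special scenarios

### 6.1 Disk-shaped obstacles

Here we also admit Lipschitz time-varying radii $0<R_j(t)\le R$, subject to
$$|\dot c_j|+|\dot R_j|\le\xi. \tag{3}$$
This is the two-sided bound on the normal speed used in [1]. Let $f=(1,0)$ and $\tau(\phi):=(\sin\phi,\cos\phi)$, and put
$$G(w):=\int_0^{\pi-\alpha}H_w(\tau(\phi))\,d\phi,\qquad 
\gamma:=\max_{\theta>0}\frac{1-\cos\theta}{\theta}\approx0.72461 .$$
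The maximum is attained at $\theta\approx2.331$.

**Proposition 6.1.** *For every $\xi\in(0,1)$, the function $G$ has a unique root $w^*$ in the interval (1). It is the largest drift that a law can guarantee among disks, whether the radii are constant or obey (3). It lies between*
$$\gamma-\xi\qquad\text{and}\qquad\frac{\gamma-\xi}{1-\gamma\xi}.$$
*In particular, $w^*>0$ if and only if $v/v_o>1/\gamma\approx1.38005$.*

The optimal law is that of Section 3 with $w=w^*$. On contact, the robot follows the circle at full speed in the direction of increasing $\phi$ until $\phi\ge\pi-\alpha$. The table compares its drift with the gaps required in [1, Claim 1] for constant drift.

| $v/v_o$ | 8 | 4 | 3 | 2 | $\sqrt2$ |
|---|---|---|---|---|---|
| gap/radius in [1] | 3% | 12% | 22% | 52% | 124% |
| $w^*$, no gap required | 0.599–0.660 | 0.474–0.580 | 0.391–0.516 | 0.224–0.353 | 0.017–0.036 |

The proof of optimality uses hidden disks of many sizes. However, a substantial speed excess is needed even for equal disks and a complete map.

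**Proposition 6.2.** *Let $1<v/v_o<2\pi/\sqrt{27}\approx1.209$. A suitable lattice packing of equal disks can be translated at speed at most $v_o$, in delayed response to the robot's motion, so that $x(t)$ is bounded above along every admissible trajectory.*

The constant $\sqrt{27}/(2\pi)$ is Fejes Tóth's static permeability bound for equal circles [6].

### 6.2 Cigar-shaped obstacles

As in [1], a *cigar* is a rectangle closed by two half-disks, that is, the $\rho$-neighborhood of a segment of length $2L$.

**Proposition 6.3.** *For a cigar whose axis is perpendicular to $f$,*
$$D=\min_{\pi/2\le\theta\le\pi}\frac{L/\rho+\theta}{1-\cos\theta}\in\Big[\frac{L}{2\rho}+\frac1\gamma,\ \frac{L}{2\rho}+\frac\pi2\Big].$$

So the critical ratio is finite for each such cigar, and grows without bound as the cigar degenerates into a segment, the shape used in the counterexample of [1].

## 7 Summary

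For translating smooth convex obstacles of bounded size, the speed ratio that a deterministic robot needs for positive mean drift through every crowd is exactly the detour factor. For disks, the optimal drift is determined as well. We have not treated rotating non-circular obstacles, randomized laws, or drifts $w\ge1-\xi$ for general shapes. For equal disks, our results only place the critical ratio between $1.209$ and $1.381$.

## References

1. A. S. Matveev, M. C. Hoy, A. V. Savkin. Reactive kinematic navigation among moving and deforming obstacles with global proofs. arXiv:1403.4929, 2014.
2. L. Huber, J.-J. Slotine, A. Billard. Avoiding dense and dynamic obstacles in enclosed spaces: application to moving in crowds. arXiv:2105.11743, 2021.
3. A. Dahlin, Y. Karayiannidis. Autonomous navigation with convergence guarantees in complex dynamic environments. *Automatica* 173, 112026, 2025.
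4. F. L. Chernous'ko. A problem of evasion from many pursuers. *J. Appl. Math. Mech.* 40, 1976.
5. M. Abrahamsen, J. Holm, E. Rotenberg, C. Wulff-Nilsen. Best laid plans of lions and men. arXiv:1703.03687, 2017.
6. L. Fejes Tóth. On the permeability of a circle-layer. *Studia Sci. Math. Hungar.* 1, 1966.
7. C. H. Papadimitriou, M. Yannakakis. Shortest paths without a map. *Theoret. Comput. Sci.* 84, 1991.
8. A. Blum, P. Raghavan, B. Schieber. Navigating in unfamiliar geometric terrain. *SIAM J. Comput.* 26, 1997.
9. V. J. Lumelsky, A. A. Stepanov. Path-planning strategies for a point mobile automaton moving amidst unknown obstacles of arbitrary shape. *Algorithmica* 2, 1987.
10. R. Isaacs. *Differential Games*. Wiley, 1965.
11. Y. Solomon, B. Weiss. Dense forests and Danzer sets. *Ann. Sci. Éc. Norm. Supér.* 49, 2016; arXiv:1406.3807.

## A Proofs of Lemma 4.1 and Theorem 5.1(i)

**Lemma A.1.** *Let $w<w'$ satisfy (1).*

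**a)** *$\Omega_w$ is compact and convex, $-f\in\operatorname{int}\Omega_w$, and*
$$\tfrac12(w'-w)|W|\le H_{w'}(W)-H_w(W)\le\tfrac{w'-w}{1-\xi}|W|.$$

**b)** *If $|U|=1$ and $|V|\le\xi$, then $\langle U;f\rangle+H_w(U-V)\ge w$.*

**c)** *There is a continuous map $V_w$ with $|V_w(U)|\le\xi$ and $\langle U;f\rangle+H_w(U-V_w(U))\le w$ for all $|U|\le1$.*

**d)** *The ray from the origin at angle $\phi$ to $-f$ meets $\Omega_w$ if and only if $\phi\le\alpha$. It meets $\operatorname{int}\Omega_w$ if $\phi<\alpha$. Hence for $W\ne0$, we have $H_w(W)\le0$ if and only if the angle between $W$ and $f$ is at most $\pi/2-\alpha$.*

**e)** *$H_0(W)=(\xi|W|-\langle W;f\rangle)/(1-\xi^2)$.*

*Proof:* **a)** The function $F$ is 2-Lipschitz, $F(-f)=-\xi$, and $F$ grows at rate at least $1-\xi$ along each ray from $-f$. This gives all claims except convexity. Since $F(0)=1>w$, it also shows that $\partial\Omega_w=\{F=w\}$ is a smooth Jordan curve.

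On this curve, $1-|P|\le|P+f|\le1-\xi+\xi|P|$. Hence $\xi\le(1+\xi)|P|$, and
$$\xi|P+f|\le\xi(1-\xi)+\xi^2|P|\le|P|.$$
Let $T$ be the unit tangent at $P$ and $c:=\langle T;P\rangle/|P|$. Since $T\perp\nabla F$, we have $\langle T;P+f\rangle/|P+f|=\xi c$. Therefore
$$\nabla^2F[T,T]=\frac{1-\xi^2c^2}{|P+f|}-\frac{\xi(1-c^2)}{|P|}\ge0.$$
The curvature is thus nonnegative, so $\Omega_w$ is convex.

**b), c)** For a unit vector $U$, take $P=-f+kU\in\partial\Omega_w$ with $k>0$. For $|V|\le\xi$,
$$\langle U;f\rangle+\langle P;U-V\rangle=k-\langle P;V\rangle\ge F(P)=w.$$
This proves b). Equality holds for $V=V_w(U):=\xi P/|P|$. For this choice $U-V=\nabla F(P)$, so convexity gives $H_w(U-V)=\langle P;U-V\rangle$. This proves c) on the unit circle. Extend $V_w$ affinely along the chords perpendicular to $f$. The inequality persists because its left side is convex in $(U,V)$.

**d)** Let $n$ be the unit vector of the ray and $\delta:=\arcsin\xi$. The convex function
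$$\lambda\mapsto\sqrt{(\lambda-\cos\phi)^2+\sin^2\phi}-\xi\lambda$$
equals $F(\lambda n)$ for $\lambda\ge0$. Its minimum is $\sin(\phi-\delta)$, attained at $\lambda=\cos(\phi-\delta)/\cos\delta$. If $\phi<\pi/2+\delta$, this point is positive and the claim follows. Otherwise $F\ge F(0)=1>w$ on the ray.

**e)** $\Omega_0$ is the disk with center $-f/(1-\xi^2)$ and radius $\xi/(1-\xi^2)$. ∎

By a), $\ell_w(p,q)$ is continuous in all its arguments, and so $\mu_K$ is continuous. Since $H_w$ is sublinear, the cost of a path is the supremum of the costs of its inscribed polygonal lines. Thus a path costs at least as much as its chord, and cost is lower semicontinuous under uniform convergence.

**Corollary A.2.** *From any boundary point outside the front cap, a possibly trivial arc of nonpositive cost leads to the rear cap.*

Indeed, while $\alpha\le\phi\le\pi-\alpha$, the forward tangent makes the angle $|\pi/2-\phi|\le\pi/2-\alpha$ with $f$, and d) applies.

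**Lemma A.3.** *A path from $p\in\partial K$ to $q\in\partial K$ that avoids $\operatorname{int}K$ costs at least $\ell_w(p,q)$.*

*Proof:* Among such paths that cost no more than the given one, there is a shortest, by the Arzelà–Ascoli theorem and semicontinuity. Replacing a piece by its chord does not raise the cost. So every excursion of this path outside $K$ is a straight segment with both ends in $K$, which convexity forbids.

Hence the path lies in $\partial K$, and if $p\ne q$ it traverses one of the two arcs from $p$ to $q$. Adding $\langle f;\cdot\rangle$ to $H_w$ shifts the costs of all paths from $p$ to $q$ equally. It also makes the integrand nonnegative, since $-f\in\Omega_w$. So any additional travel cannot lower the cost. ∎

**Proof of Lemma 4.1.** During a bypass, $\sigma\ge1-\xi$, and $\sigma$ is measurable in time and Lipschitz in the arc coordinate. So the motion exists, is unique, and ends in finite time. The robot is then on one obstacle and hence outside all others.

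Suppose it departs at time $t_0$ with normal $n$. The obstacle stays in the half-plane $\langle\,\cdot-r(t_0);n\rangle\le\xi(t-t_0)$. By (2), the robot is outside this half-plane during the ensuing run. So consecutive contacts are with different obstacles.

On a bounded time interval, only finitely many obstacles can be reached, and their mutual distances are bounded away from zero. Hence there are finitely many switches. Causality holds because the motion is uniquely determined by the touched obstacles, which are observed. ∎

**Proof of Theorem 5.1(i).** Every arc $\Gamma(p)$ has nonpositive cost. Outside the front cap, this is Corollary A.2. From the front cap, we first reach the rear half at nonpositive cost, since $\mu_K(w)\le0$, and then use Corollary A.2 and Lemma A.3.

On straight runs, $\dot x\ge w$ by (2). During a bypass, $\dot x\ge w-H_w(\dot r-\dot c_j)$ by Lemma A.1 b). The integral of $H_w$ over a completed bypass is nonpositive. Over an unfinished one it is at most $CR$, where $C$ is $\max_{\Omega_w}|P|$ times the largest perimeter of a template. ∎

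## B Proofs of Theorems 5.1(ii) and 5.2

Choose $w_0\in(-\xi,w)$ with $\mu_K(w_0)>0$. Until the proof of Theorem 5.2, costs and caps refer to $w_0$, and $H:=H_{w_0}$, $\ell:=\ell_{w_0}$.

**Lemma B.1.** *There is a point $p$ of the front cap such that $\ell(p,q)>0$ for all $q\in\partial K\setminus\{p\}$.*

*Proof:* Let $p$ attain $\mu_K(w_0)$. Suppose $\ell(p,q)\le0$ for some $q$ outside the front cap. Then Corollary A.2 and Lemma A.3 give a point $q'$ of the rear cap with $\ell(p,q')\le0$, a contradiction. In particular, $p$ lies in the front cap.

Now let $q\ne p$ lie in the front cap and have outer normal $n$. By Lemma A.1 d), $\lambda n\in\operatorname{int}\Omega_{w_0}$ for some $\lambda>0$. So $\ell(p,q)\ge H(q-p)>\lambda\langle n;q-p\rangle\ge0$. ∎

Normalize $K$ so that $p=0$ and $\operatorname{diam}K=1/2$. Let $\nu$ be the inner unit normal at $0$, and call $X(\cdot):=\langle\,\cdot\,;\nu\rangle$ the *depth*. By Lemma A.1 d), there are $\lambda,\kappa>0$ such that
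$$H(W)\ge\kappa|W|-\lambda X(W)\qquad\forall W. \tag{4}$$

**Lemma B.2.** *There are $a\in(0,1/2]$ and $\eta>0$ with the following property. Let a path start within $\eta$ of $0$, stay within $\eta$ of $\mathbb R^2\setminus\operatorname{int}K$, and end at $q$. Its cost is nonnegative if either*

- *$|X(q)-a|\le\eta$, or*
- *$X(q)\ge a-\eta$ and $\operatorname{dist}(q,K)\le\eta$.*

*Proof:* Since $\partial K$ is smooth at $0$, we can pick $a$ so small that
$$S:=\{q:X(q)=a,\ \kappa|q|\le\lambda a\}\subset\operatorname{int}K.$$
Suppose there are such paths of negative cost for arbitrarily small $\eta$. By (4), their lengths are bounded. A limit path starts at $0$, avoids $\operatorname{int}K$, and has nonpositive cost. Its end $q$ either has $X(q)=a$ or lies in $\partial K\setminus\{0\}$. In the first case, $H(q)\le0$ and (4) give $q\in S$, which is impossible. The second case contradicts Lemmas A.3 and B.1. ∎

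**Proof of Theorem 5.1(ii).** Fix a law and put $\varepsilon:=(w-w_0)/2$. Choose integers $N\ge1$ and $M\ge\max\{24,6/\eta\}$ such that
$$2\lambda\big[(1-a)^N+1/(aM)\big]\le\varepsilon. \tag{5}$$
Rescale length and time by a common factor so that $M^NK$ has admissible size. The crowd will be $\mathcal P+z(t)$ for a static packing $\mathcal P$. We define $z$ and $\mathcal P$ in terms of the robot's trajectory, and show in Step 4 that this is not circular.

*Step 1: the motion.* Let $\chi$ be a smooth probability density supported in $[1,2]$. Put $Z(t):=0$ for $t\le0$, and
$$Z(t):=\int_0^tV_{w_0}(\dot r(s))\,ds,\qquad z(t):=\int\chi(s)Z(t-s)\,ds,\qquad y:=r-Z. \tag{6}$$
Then $z$ is smooth, $z(0)=0$, $|\dot z|\le\xi$ and $|\dot y|\le2$. The motion $z$ on $[0,t+1]$ depends only on $r$ on $[0,t]$. The point $y$ is within distance 2 of the robot's position $r-z$ relative to $\mathcal P$. By Lemma A.1 c),
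$$x(t)\le w_0t-\int_0^tH(\dot y)\,ds. \tag{7}$$

*Step 2: the packing.* By [11, Theorem 1.3], there is a planar set $Y$, with pairwise distances bounded away from zero, such that for each $\rho>0$ all sufficiently long segments pass within $\rho$ of $Y$. Surround the points of $Y$ by equal small copies of $K$, then shrink and translate the whole picture. We obtain a locally finite family of *grains* with the following properties:

- they have diameter at most 1, miss the origin, and have gaps bounded away from zero;
- every segment of length 1 meets the interior of a grain.

Initially $\mathcal P$ consists of the grains.

For $i=0,1,\dots$, let $t_i\le\infty$ be the first time when $X(y)=i$, and put $y_i:=y(t_i)$ if $t_i<\infty$. A *block of level* $k\in\{0,\dots,N\}$ is an interval $[i,i+M^k]$ with $M^k\mid i$. It is *proper* if no block of higher level starts at $i$.

At time $t_i$, consider the proper block starting at $i$, and let $k$ be its level. If $k\ge1$, we insert into $\mathcal P$ the *boulder*
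$$B:=y_i+6\nu+M^kK,$$
unless $y_i$ is near the boulder of a larger block containing this block. Here *near* a boulder of level $k'$ means within distance $M^{k'-1}$ of it. When $B$ is inserted, all grains within distance 1 of it are removed.

The depths of the points of $B$ lie in $[i+6,i+M^k]$. So boulders of non-overlapping blocks are at least 6 apart. For nested blocks of levels $k<k'$, the distance is at least $M^{k'-1}-6-M^k/2\ge6$. Thus $\mathcal P$ is locally finite, has finitely many sizes, and has gaps bounded away from zero.

*Step 3: insertions do not alter past observations.* For $t\le t_i$, the robot's relative position has depth at most $i+2$. It is therefore at distance at least 4 from $B$. The insertion changes $\mathcal P$ only within distance 2 of $B$.

Any segment from the robot to this region contains a unit segment whose points are at distances strictly between 2 and 4 from $B$. These points are farther than 2 from every boulder. So the unit segment meets the interior of a grain that is present both before and after the insertion. Hence the observations on $[0,t_i]$ are unchanged.

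*Step 4: consistency.* Call the integer times and the finite $t_i$ *events*. They do not accumulate, since $t_{i+1}-t_i\ge1/2$.

Suppose $r$ has been defined up to an event $s$. Form a provisional crowd from the current packing, including any insertion at $s$, and from the motion obtained by freezing $Z$ after $s$. By Steps 1 and 3, it gives the same observations on $[0,s]$ as the previous provisional crowd. By causality, the law's trajectory in it extends $r$. Use this trajectory to define $r$ up to the next event, which occurs by time $s+1$.

Every bounded region of $\mathcal P$ is changed only finitely often. So for each event $s$, the final crowd gives the same observations on $[0,s]$ as the provisional one. Hence $r$ is the trajectory that the law assigns to the final crowd.

*Step 5: the cost of $y$.* Put $J(i,j):=\int_{t_i}^{t_j}H(\dot y)\,dt$. By (4),
$$J(i,j)\ge-\lambda(j-i). \tag{8}$$
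Call a proper block $[i,i+M^k]$ *clear* if $t_{i+M^k}<\infty$ and no $y_j$ with $i\le j<i+M^k$ is near the boulder of a larger block containing it. We claim that for clear blocks
$$J(i,i+M^k)\ge-\lambda d_kM^k,\qquad d_0:=1,\quad d_k:=(1-a)d_{k-1}+1/M. \tag{9}$$

For $k=0$, this is (8). A clear block of level $k\ge1$ has a boulder $B$. Put $j_0:=i+\lceil aM^k\rceil$. Let $j_*$ be the largest integer $j\in[j_0,i+M^k)$ for which $y_j$ is near $B$, or $j_*:=j_0$ if there is none.

The map $p\mapsto M^{-k}(p-y_i-6\nu)$ takes $B$ to $K$. It takes $y|_{[t_i,t_{j_*}]}$ to a path that starts within $6/M$ of $0$ and stays within $2/M$ of $\mathbb R^2\setminus\operatorname{int}K$. The end of this path has depth at least $a-6/M$. Either that depth is within $6/M$ of $a$, or the end is within $1/M$ of $K$. Lemma B.2 gives $J(i,j_*)\ge0$.

Let $j'$ be the least multiple of $M^{k-1}$ exceeding $j_*$. By (8), $J(j_*,j')\ge-\lambda M^{k-1}$. The remaining interval $[j',i+M^k]$ has length at most $(1-a)M^k$. It splits into proper blocks of level $k-1$, which are clear by the choice of $j_*$. Adding the estimates proves (9) by induction.

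Finally, fix $t$ and let $i$ be the largest multiple of $M^N$ with $t_i\le t$. Then $i\le2t$ and $X(y(t))<i+M^N$. All completed blocks of level $N$ are clear, and $d_N\le(1-a)^N+1/(aM)$. By (4), (5) and (9),
$$\int_0^tH(\dot y)\,ds\ge-\lambda d_Ni-\lambda M^N\ge-\varepsilon t-\lambda M^N.$$
Now (7) proves (ii) with $w':=w_0+\varepsilon$. ∎

The boulders have bounded diameters and are at least 6 apart. So every sufficiently long segment contains a unit segment farther than 2 from all of them, and is blocked by a grain. Thus the robot sees only a bounded distance, and Remark 2 follows from causality.

**Proof of Theorem 5.2.** By Lemma A.1 e),
$$(1-\xi^2)\,\ell_0(p,q)=\xi\,s(p,q)-\langle q-p;f\rangle .$$
Note also that the infimum in the definition of $D(K)$ equals 1 when $\phi(p)=\pi/2$.

If $\xi D<1$, then $\min_q\ell_0(p,q)<0$ on the front half of every template. By compactness, $\mu_K(0)<0$. By continuity, Theorem 5.1(i) applies with some $w>0$.

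Conversely, suppose a drift $w>0$ is guaranteed. We may assume $w<1-\xi$. By Theorem 5.1(ii), each $p$ with $\phi(p)<\pi/2$ has a point $q$ in the rear half with $\ell_w(p,q)\le0$. Lemma A.1 a) gives $\ell_0(p,q)+\frac w2s(p,q)\le0$, that is,
$$\langle q-p;f\rangle\ge\big[\xi+\tfrac w2(1-\xi^2)\big]s(p,q).$$
Hence $\xi D<1$.

If $\xi D>1$, the infimum exceeds $1/\xi$ at some point $p$ of some template, necessarily with $\phi(p)<\pi/2$. Then $\ell_0(p,q)>0$ on the whole rear half. So $\mu_K(0)>0$, and Theorem 5.1(ii) applies with $w=0$. ∎

## C Proofs of Propositions 6.1–6.3

**Proof of Proposition 6.1.** Put $n(\phi):=(-\cos\phi,\sin\phi)$, so that $n'=\tau$ and $\tau'=-n$. Let
$$g_w(\phi):=\int_0^\phi H_w(\tau(\psi))\,d\psi .$$
By Lemma A.1 d), $g_w$ increases on $[0,\alpha]$, does not increase on $[\alpha,\pi-\alpha]$, and increases on $[\pi-\alpha,2\pi]$. So $G(w)=\min_{[\pi/2,3\pi/2]}g_w$. By Lemma A.1 a), $G$ is continuous and strictly increasing.

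By symmetry, $G(w)$ is the least cost of an arc from $n(0)$ to the rear half of the unit circle. Hence $\mu_K\ge G$, and Theorem 5.1(ii) excludes every drift above a root of $G$, even for constant radii.

*Location of the root.* Let $\beta:=1/(1-\gamma\xi)$, and let $\Delta$ be the disk with center $-\beta f$ and radius $\beta\gamma$. It contains $-f$ in its interior. At a boundary point $P=\beta(\gamma e-f)$, $|e|=1$, we have
$$F(P)=\beta\gamma\xi\big(|e/\xi-f|-|e/\gamma-f|\big)=\beta\gamma\xi\int_{1/\gamma}^{1/\xi}\frac{\partial}{\partial k}|ke-f|\,dk .$$
For $k>1$, the integrand is the cosine of the angle between $e$ and $ke-f$. This angle is at most $\arcsin(1/k)$, so the integrand lies in $[1-k^{-2},1]$. Thus $F(P)$ lies between $\gamma-\xi$ and $\beta(\gamma-\xi)$.

Denote these two numbers, in increasing order, by $w_-$ and $w_+$. Both satisfy (1), since $0<\gamma<4/5$. As $F$ increases along rays from $-f$, we get $\Omega_{w_-}\subset\Delta\subset\Omega_{w_+}$. The support function of $\Delta$ at $\tau(\phi)$ is $\beta(\gamma-\sin\phi)$, so
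$$g_{w_-}(\phi)\le\beta(\gamma\phi-1+\cos\phi)\le g_{w_+}(\phi).$$
The middle term has minimum zero on $[\pi/2,3\pi/2]$. Hence $G$ has a root $w^*\in[w_-,w_+]$.

*Attainment under (3).* Let $w:=w^*$ and $g:=g_w$. Then $g\ge0$ on $[0,\pi-\alpha]$, and $g=g'=0$ at $\pi-\alpha$. By symmetry, consider a bypass $r=c_j+R_jn(\phi)$. Its velocity is $u_nn+u_\tau\tau$, where
$$u_n=\langle\dot c_j;n\rangle+\dot R_j,\qquad u_\tau=\sqrt{1-u_n^2},\qquad R_j\dot\phi=u_\tau-\langle\dot c_j;\tau\rangle\ge1-\xi .$$
The proof of Lemma 4.1 applies to this motion as well.

Put $\Psi:=x-wt+R_jg(\phi)$ during bypasses and $\Psi:=x-wt$ otherwise. It does not decrease at switches or on straight runs. During a bypass,
$$\dot\Psi=E:=(\sin\phi+g')u_\tau-u_n\cos\phi-g'\langle\dot c_j;\tau\rangle+g\dot R_j-w .$$
Here $\sin\phi+g'\ge0$, because $-f\in\Omega_w$. So $E$ is concave in $(\dot c_j,\dot R_j)$. The set (3) is the convex hull of the following three cases, so it suffices to check $E\ge0$ in each.

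1. $\dot R_j=0$. Then $E\ge0$ by Lemma A.1 b).
2. $\dot c_j=0$, $\dot R_j=\xi$. Then $E$ exceeds its value at $\dot c_j=\xi n$, $\dot R_j=0$ by $\xi g\ge0$.
3. $\dot c_j=0$, $\dot R_j=-\xi$. With $\delta:=\arcsin\xi$, we get $E=\sin(\phi+\delta)-w+g'\cos\delta-g\sin\delta$.

In case 3, $E$ is Lipschitz in $\phi$ and vanishes at $\pi-\alpha$. Let $P\in\Omega_w$ attain $g'=\langle P;\tau\rangle$. Wherever $g''$ exists, it equals $-\langle P;n\rangle$. So almost everywhere
$$dE/d\phi=-\langle P+f;\ n\cos\delta+\tau\sin\delta\rangle .$$
The vector $\nabla F(P)=\frac{P+f}{|P+f|}-\xi\frac P{|P|}$ is a positive multiple of $\tau$. Hence $P+f$ makes an angle of at most $\delta$ with $\tau$. The vector $n\cos\delta+\tau\sin\delta$ makes the angle $\pi/2-\delta$ with $\tau$. So $dE/d\phi\le0$, and $E\ge0$ on $[0,\pi-\alpha]$.

Thus $\Psi\ge0$, and $x(t)\ge w^*t-Rg(\alpha)$. ∎

**Proof of Proposition 6.2.** Tile the plane by equilateral triangles of side $2\rho$, with one family of edges perpendicular to $f$ and the origin at the midpoint of an edge. Center disks of radius $\rho-1$ at the vertices, and move them by (6) with $w_0=0$. Since units can be rescaled, we may take $\rho>3$ so large that
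$$\frac{\sqrt{27}}{2\pi}\cdot\frac{\rho}{\rho-3}\le\xi .$$

The path $y$ stays at distance at least $\rho-3$ from all vertices. To pass from one edge to another, it turns through the angle $\pi/3$ about their common vertex. This takes length at least $\pi(\rho-3)/3$, whereas the midpoints of the two edges differ by at most $\sqrt3\rho/2$ along $f$. Hence
$$\langle y(t);f\rangle\le\xi\int_0^t|\dot y|\,ds+2\rho .$$
By (7) and Lemma A.1 e), $x(t)\le2\rho/(1-\xi^2)$. ∎

**Proof of Proposition 6.3.** Let $p(s)$ parametrize one symmetric half of the boundary by arc length, starting from the middle of the front side. The point of the round part with $\phi=\theta$ has $s=L+\rho\theta$ and lies $\rho(1-\cos\theta)$ ahead of $p(0)$. Continuing along the flat rear side only adds length. So the infimum in the definition of $D(K)$ at $p(0)$ is the stated minimum $D_0$, attained at some $s_0$.

Put $\psi(s):=\langle p(s)-p(0);f\rangle-s/D_0$. On the front half, $\psi$ is convex and nonpositive at both ends, so it is nonpositive throughout. Since $\psi(s_0)=0$, every front point satisfies
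$$\langle p(s_0)-p(s);f\rangle\ge(s_0-s)/D_0 .$$
Hence $D=D_0$. The upper bound follows by taking $\theta=\pi$. The lower bound follows from $1-\cos\theta\le\min\{2,\gamma\theta\}$. ∎
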